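# Self-Attracting LMS and the Optimal Learning Curve of Long Tapwise Filters with White Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast an LMS-type filter can identify a long system whose taps follow a given distribution, and we construct a filter that reaches this speed without knowing the distribution. We assume independent white Gaussian regressors, Gaussian noise of power $N\sigma^2$ with fixed $\sigma>0$, bounded taps, and $O(N)$ samples, with the filter length $N\to\infty$.

Call a filter *tapwise* if each weight is a bounded function of its own past inputs and the past errors. With saturated weights, the zero-attracting LMS and its reweighted version are tapwise under every schedule of their parameters. For i.i.d. taps, we prove that every tapwise filter needs at least $N(\sigma^2\tau+2I(\tau)-o(1))$ samples to reach a square deviation of $m(\tau)$ per tap. Here $m$ and $I$ are the minimum mean square error and the mutual information of one tap in a scalar Gaussian channel of signal-to-noise ratio $\tau$.

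The new Self-Attracting LMS (SA-LMS), in which the taps attract one another, attains this curve on every bounded system. It needs neither the sparsity nor the noise level. Its limiting curve is strictly below that of the standard LMS with the best step-size schedule, for sparse and non-sparse nonzero systems alike.

***Index Terms***— LMS, zero attraction, learning curve, empirical Bayes, information dimension

## 1. INTRODUCTION

The Least Mean Square (LMS) filter learns all systems of a given length and energy at the same rate. Chen, Gu and Hero [1] added an attractor toward zero to its update, obtaining the ZA-LMS and the reweighted RZA-LMS. They observed faster convergence on sparse systems, and little loss for the RZA-LMS on non-sparse ones. They left the systematic choice of parameters as an open problem. Later work supplied other attractors [2], a parameter rule that uses a bound on the true penalty [3], and performance models and tuning rules based on approximations [4, 5, 6]. Exact large-$N$ dynamics are known for a fixed Lipschitz attractor [7]. These results evaluate particular filters. They do not say how much any attractor could gain, or whether that gain is available without prior knowledge.

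We answer both questions for long filters with bounded taps, under the independence assumption with white Gaussian regressors and Gaussian noise. Theorem 1 gives the limiting learning curve of a filter that needs no tuning. Theorem 2 shows that, for i.i.d. taps, no tapwise filter with bounded weights does better. This holds even if the filter knows the tap distribution, has unlimited memory at each tap, and receives $o(N)$ bits of arbitrary advice.

The curve itself has been predicted before. Its differential equation arises in statistical-physics analyses of Bayesian online algorithms with a known prior [8, 9]. Our contributions are the lower bound and the proof that the curve is attainable without the prior or the noise level. The closest lower bound we know concerns batch first-order methods with finitely many iterations [10].

Several ingredients are borrowed. Keeping an internal vector apart from the output weights appears in [11, 12]. Treating it as a Gaussian observation is the idea behind approximate message passing [13]. Our attractor is a kernel empirical Bayes rule in the spirit of [14]. The lower bound adapts the relative entropy method for mean-field limits [15].

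Section 2 states the model, develops the SA-LMS and proves the lower bound. Section 3 compares the result with the standard LMS, and Section 4 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $a_+=\max(a,0)$ and $\operatorname{sgn}0=0$. Logarithms are natural. Constants $c,C$ and terms $o(1)$ may depend on the fixed parameters, but not on the system. Throughout, $N$ is sufficiently large.

## 2. ALGORITHMS

### 2.1. The model and the standard LMS

For $n\ge0$ we observe
$$y(n)=\mathbf w^T\mathbf x(n)+v(n).$$
The $\mathbf x(n)\sim\mathcal N(0,\mathbf I)$ and $v(n)\sim\mathcal N(0,P_0)$ are independent of one another and of $\mathbf w\in[-L,L]^N$. The noise power is $P_0=N\sigma^2$ with $\sigma>0$. A filter with weights $\mathbf w(n)$ has error $e(n)=y(n)-\mathbf w(n)^T\mathbf x(n)$. Put
$$\mathbf d(n)=\mathbf w-\mathbf w(n),\qquad D(n)=\|\mathbf d(n)\|^2/N,\qquad P(n)=N(\sigma^2+D(n)).$$
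Given $\mathbf w$ and the past, Gaussian conditioning yields (dropping $n$)
$$e\sim\mathcal N(0,P),\qquad \mathbf x\mid e\sim\mathcal N(e\,\mathbf d/P,\ \boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\mathbf I-\mathbf d\mathbf d^T/P. \tag{1}$$
In particular, the variables $g(n)=e(n)/\sqrt{P(n)}$ are i.i.d. standard normal.

The standard LMS is $\mathbf w(n+1)=\mathbf w(n)+\mu_ne(n)\mathbf x(n)$, with $\mathbf w(0)=0$. For deterministic step sizes,
$$ED(n+1)=\bigl(1-2\mu_n+\mu_n^2(N+2)\bigr)ED(n)+\mu_n^2N\sigma^2.$$
Minimizing at each step gives the best schedule. On the time scale $t=n/N$, its limiting curve solves
$$D_{\rm LMS}'=-D_{\rm LMS}^2/(\sigma^2+D_{\rm LMS}). \tag{2}$$
With a constant step $\alpha/N$, $0<\alpha<2$, the limiting steady-state excess mean square error (MSE) is $\frac{\alpha}{2-\alpha}P_0$.

Now let $\pi$ be a distribution on $[-L,L]$, let $W\sim\pi$, and let $G$ be an independent standard normal. Let $m(\tau)$ be the minimum MSE in estimating $W$ from $\sqrt\tau W+G$, and let $I(\tau)$ be their mutual information. We use two published identities [16, 17]:
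$$I'(\tau)=m(\tau)/2,\qquad m'(\tau)=-E\bigl[\operatorname{Var}(W\mid\sqrt\tau W+G)^2\bigr].$$
Thus $m$ is nonincreasing, $L^4$-Lipschitz and at most $L^2$. Define
$$V(\tau)=\sigma^2+m(\tau),\qquad \Psi(\tau)=\int_0^\tau V=\sigma^2\tau+2I(\tau),\qquad D^*(t)=m(\Psi^{-1}(t)). \tag{3}$$

### 2.2. The Self-Attracting LMS algorithm (SA-LMS)

Set $h=N^{-1/30}$, $n_0=\lceil N^{89/90}\rceil$ and $\ell=\lceil\sqrt N\rceil$. These exponents are chosen for the proof and are not optimized. For $\mathbf z\in\mathbb R^N$ and $s>0$, define
$$S_i(\mathbf z,s)=z_i-\frac sh\,\frac{\sum_jk_{ij}\operatorname{sgn}(z_i-z_j)}{\sum_jk_{ij}},\qquad k_{ij}=\exp\Bigl(-\frac{|z_i-z_j|}{hs}\Bigr). \tag{4}$$
Starting from $\mathbf z(0)=0$ and $s(0)=0$, the filter runs
$$\begin{aligned}\mathbf z(n+1)&=\mathbf z(n)+\mu_n\bigl(\mathbf w(n)-\mathbf z(n)\bigr)+\mu_ne(n)\mathbf x(n),\\ s^2(n+1)&=(1-\mu_n)^2s^2(n)+\mu_n^2e^2(n).\end{aligned} \tag{5}$$
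For $n<n_0$ it uses $\mathbf w(n)=0$ and $\mu_n=1/(n+1)$. For $n\ge n_0$ it uses
$$\mathbf w(n)=S(\mathbf z(n),s(n)),\qquad \mu_n=\max\Bigl\{\frac\alpha N,\ \frac{s^2(n)}{s^2(n)+\hat P(n)}\Bigr\}, \tag{6}$$
where $\hat P(n)$ is the mean of the previous $\ell$ squared errors. The default is $\alpha=0$. A positive $\alpha$ puts a floor under the step size.

After sorting, the sums in (4) follow from one forward and one backward recursion. The cost is therefore $O(N\log N)$ operations per sample, with $O(N)$ memory.

The update (5) is the ZA-LMS update with two changes. First, $\operatorname{sgn}z_i$ is replaced by a reweighted average of the signs $\operatorname{sgn}(z_i-z_j)$, so zero attracts only if many taps lie near it. Second, the error is computed from $\mathbf w(n)$ instead of $\mathbf z(n)$. This cancels, in $\mathbf z(n)$, the bias described in [1, Theorem 1].

**Theorem 1.** *Fix $L,\sigma,T>0$ and $\alpha\ge0$. In the model of Section 2.1, let $\mathbf w$ be deterministic or have independent entries, and let $\pi$ be the average of the laws of its entries. Let $\tau(t)$ solve*
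$$\tau'=F(\tau):=\frac{1-(\alpha\tau V(\tau)-1)_+^2}{V(\tau)},\qquad\tau(0)=0. \tag{7}$$
*Then the SA-LMS satisfies*
$$\max_{n_0\le n\le TN}\bigl|D(n)-m(\tau(n/N))\bigr|\to0$$
*in probability as $N\to\infty$, uniformly over all such systems. For $\alpha=0$ the limiting curve is $D^*$.*

For deterministic $\mathbf w$, the distribution $\pi$ is the histogram of its taps. The proof needs two lemmas. The first says that (4) imitates the Bayes estimator, even when its input is perturbed.

**Lemma 1.** *Let $\mathbf u$ have independent entries bounded by a constant, and let $\mathbf G\sim\mathcal N(0,\mathbf I)$ be independent of $\mathbf u$. Let $U$ have the average law of the $u_i$, and let $m_U$ be the minimum MSE of $U$ given $U+G$. With probability at least $1-C\exp(-c\sqrt N)$, every $\mathbf z$ with $\|\mathbf z-\mathbf u-\mathbf G\|\le N^{1/8}$ satisfies*
$$\bigl|\,\|S(\mathbf z,1)-\mathbf u\|^2/N-m_U\bigr|\le Ch^{2/3}.$$

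*Proof.* Let $p$ be the density of $Z=U+G$. Put
$$k(a)=\frac{\exp(-|a|/h)}{2h},\qquad p_h=p*k,\qquad\psi=\frac{p'}p,\qquad\psi_h=\frac{p_h'}{p_h}.$$
Then $|\psi_h|\le1/h$, and Tweedie's formula gives $E[U\mid Z]=Z+\psi(Z)$. Since $p$ is a mixture of unit-variance normal densities, $p$, $|p'|$ and $|p''|$ are at most 1, and $p''$ and $p'''$ have $L^1$ norms at most 2.

*The effect of smoothing.* By Cauchy–Schwarz, $p(z+a)p(z-a)\ge p(z)^2\exp(-a^2)$. The symmetry of $k$ and Jensen's inequality then give $p_h\ge\exp(-h^2)p\ge p/3$.

Both $\psi$ and $\psi_h$ are conditional means of $-G$, under $p$ and $p_h$ respectively. Hence $\int\psi^4p\le3$ and $\int\psi_h^4p\le9$. Moreover $p_h-p=h^2p_h''$, and
$$p(\psi_h-\psi)=(p-p_h)\psi_h+(p_h'-p').$$
It follows that $\int|\psi_h-\psi|p\le4h$. Hölder's inequality gives $\int(\psi_h-\psi)^2p\le Ch^{2/3}$, so
$$E(Z+\psi_h(Z)-U)^2=m_U+O(h^{2/3}). \tag{8}$$

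*The good event.* Put $\zeta_i=u_i+G_i$ and $\delta=N^{-1/4}$. By the inequalities of Hoeffding and Bernstein, the following hold with the stated probability.

(a) The empirical distribution function of the $\zeta_i$ is uniformly within $\delta$ of that of $Z$. It suffices to check this at $O(1/\delta)$ quantiles.

(b) The fraction of indices with $p(\zeta_i)<\sqrt\delta$ is at most $C\sqrt\delta\log N$. Its expectation is bounded by integrating over $|z|\le C+\log N$ and using the Gaussian tail outside.

(c) The average of $(G_i+\psi_h(\zeta_i))^2$ is within $h$ of its expectation (8). The terms are independent, with subexponential norms $O(h^{-2})$.

*The perturbation.* At most $\delta N$ indices have $|z_i-\zeta_i|>\delta$. By (a), the distribution function of the $z_i$ is uniformly within $3\delta$ of that of $Z$.

Let $\hat p(a)=N^{-1}\sum_jk(a-z_j)$, with the convention $k'(0)=0$. Then $S_i(\mathbf z,1)=z_i+\hat p'(z_i)/\hat p(z_i)$, and $|\hat p'/\hat p|\le1/h$. The total variations of $k$ and $k'$ are $1/h$ and $2/h^2$, so integration by parts gives
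$$|\hat p-p_h|\le3\delta/h,\qquad|\hat p'-p_h'|\le6\delta/h^2. \tag{9}$$
Whenever $|z_i-\zeta_i|\le\delta$ and $p(\zeta_i)\ge\sqrt\delta$, we therefore have
$$\Bigl|\frac{\hat p'(z_i)}{\hat p(z_i)}-\psi_h(\zeta_i)\Bigr|\le\frac{11\delta}{h^2p_h(\zeta_i)}\le\frac{33\sqrt\delta}{h^2}.$$
For the other indices this difference is at most $2/h$. The mean square of $S_i(\mathbf z,1)-\zeta_i-\psi_h(\zeta_i)$ is thus at most
$$C\bigl(\delta h^{-4}+\sqrt\delta\,h^{-2}\log N\bigr)\le Ch^{4/3}.$$
Together with (c), this proves the lemma. ∎

The second lemma shows that the observable number $s(n)$ determines the deviation. Fix a constant $K\ge1$. Let $\nu$ be the first $n\ge n_0$ at which one of the following conditions fails:
$$1/K\le s^2(n)\le KN/n_0,\qquad\mu_n\le K/n_0,\qquad D(n)\le L^2+1. \tag{10}$$

**Lemma 2.** *With probability $1-o(1)$,*
$$|D(n)-m(1/s^2(n))|\le CN^{-1/90}$$
*for every $n\in[n_0,\min(\nu,TN)]$ at which the first condition of (10) holds.*

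*Proof.* By (1), we may write $\mathbf x=e\mathbf d/P+\boldsymbol\Sigma^{1/2}\boldsymbol\xi$, where $\boldsymbol\xi(n)$ is standard normal and independent of the past and of $e(n)$. Then (5) becomes
$$\mathbf z(n+1)-\mathbf w=(1-\mu_n)(\mathbf z(n)-\mathbf w)+\mu_n(e\boldsymbol\xi+\boldsymbol\chi),$$
where
$$\boldsymbol\chi=(e^2/P-1)\mathbf d-e(\mathbf I-\boldsymbol\Sigma^{1/2})\boldsymbol\xi.$$
The matrix $\mathbf I-\boldsymbol\Sigma^{1/2}$ has rank and norm at most one. Given the past, $\boldsymbol\chi$ therefore has mean zero and $E\|\boldsymbol\chi\|^2\le3P$.

Let $\Pi_n=\prod_{n_0\le j<n}(1-\mu_j)$. Put $a_j=1/n_0$ for $j<n_0$ and $a_j=\mu_j/\Pi_{j+1}$ otherwise. Let $A_n=\sum_{j<n}a_j^2e^2(j)$.

Take an $N$-dimensional Brownian motion $\mathbf B$, independent of $\mathbf w$ and the $g(n)$, and generate the data recursively with
$$\boldsymbol\xi(n)=\frac{\mathbf B(A_{n+1})-\mathbf B(A_n)}{a_ne(n)}.$$
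The strong Markov property shows that this gives the correct law. For $n\ge n_0$ we obtain $s^2(n)=\Pi_n^2A_n$ and
$$\mathbf z(n)=\mathbf w+s(n)\,\mathbf B(A_n)/\sqrt{A_n}+\mathbf r(n), \tag{11}$$
where $\mathbf r(n+1)=(1-\mu_n)\mathbf r(n)+\mu_n\boldsymbol\chi(n)$.

We have $E\|\mathbf r(n_0)\|^2\le CN/n_0$. Before time $\nu$, each step raises the conditional mean of $\|\mathbf r\|^2$ by at most $CN/n_0^2$. The maximal inequality for nonnegative supermartingales gives $\|\mathbf r(n)\|^2\le N^{1/8}$ on $[n_0,\min(\nu,TN)]$, except with probability $CN^{2/90-1/8}$.

The numbers $s(n)$ and $A_n$ are random, so we use grids. At the times considered,
$$1/s(n)\le\sqrt K,\qquad 1/K\le A_n\le\exp(CN^{1/90}).$$
Cover the first range by points $\beta$ with spacing $1/N$, and the second by points $a$ with ratio $1+1/N$. There are polynomially many pairs. By a union bound, the conclusion of Lemma 1 holds for all pairs $\mathbf u=\beta\mathbf w$, $\mathbf G=\mathbf B(a)/\sqrt a$, with probability $1-o(1)$. By Gaussian tail bounds for the Brownian maximum, with probability $1-o(1)$ we also have $\|\mathbf B(A)/\sqrt A-\mathbf B(a)/\sqrt a\|\le C$ throughout every grid interval.

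For the grid pair next to $(1/s(n),A_n)$, equation (11) gives
$$\|\mathbf z(n)/s(n)-\beta\mathbf w-\mathbf G\|\le C+\sqrt KN^{1/16}\le N^{1/8}.$$
Apply Lemma 1, using $S(\mathbf z,s)=sS(\mathbf z/s,1)$ and $m_U=\beta^2m(\beta^2)$. Replacing $\beta$ by $1/s(n)$ costs $O(1/N)$. After multiplication by $s^2(n)$, the error is at most $Cs^2(n)h^{2/3}\le CN^{-1/90}$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 2. With probability $1-o(1)$ we also have $g^2(n)\le4\log N$ for all $n\le TN$, and every average of $\ell$ consecutive $g^2(n)$ is $1+O(N^{-1/5})$. In particular, $\hat P(n)$ is of order $N$ up to time $\nu$.

Write $\tau_n=1/s^2(n)$ and $q_n=N\mu_n\tau_n$. For $n_0\le n<\nu$, equation (6) gives
$$q_n=\max\{\alpha\tau_n,\,N/\hat P(n)\}+o(1),$$
which is bounded. Inverting the second line of (5) gives
$$N(\tau_{n+1}-\tau_n)=2q_n-q_n^2\,e^2(n)/N+O(\log^2N/n_0). \tag{12}$$
Hence $\tau_n$ changes by $O(N^{-1/2}\log N)$ over any $\ell$ steps.

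By Lemma 2 and the Lipschitz property of $m$, for $n_0+\ell\le n<\nu$ both $P(n)/N$ and $\hat P(n)/N$ equal $V(\tau_n)+o(1)$. For $q=\max\{\alpha\tau,1/V\}$ we have $2q-q^2V=F(\tau)$. Summing (12) over a block of such times gives
$$\tau_{n+\ell}-\tau_n=\frac\ell N\bigl(F(\tau_n)+o(1)\bigr). \tag{13}$$

It remains to rule out $\nu\le TN$. The initial value $\tau_{n_0}$ is of order $n_0/N$, which is much larger than $N^{-1/2}\log N$. Also, $F\le1/\sigma^2$ everywhere, and $F\ge1/(\sigma^2+L^2)$ near zero. Thus
$$\tau_{n_0}/2\le\tau_n\le T/\sigma^2+1$$
up to and including time $\min(\nu,TN)$. These bounds do not involve $K$. For large $K$, the first two conditions of (10) therefore hold at that time, and Lemma 2 gives the third. So $\nu>TN$.

Finally, $F$ is Lipschitz on $[0,K]$, uniformly in $\pi$. Gronwall's inequality applied to (13) gives $\tau_n=\tau(n/N)+o(1)$, and Lemma 2 completes the proof. When $\alpha=0$, equation (7) integrates to $\Psi(\tau(t))=t$. ∎

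### 2.3. The limit for tapwise filters

A filter is *tapwise* if its weights have the form
$$w_i(n)=f_{i,n}\bigl(x_i(0),\dots,x_i(n-1);\ e(0),\dots,e(n-1);\ b(0),\dots,b(n)\bigr)\in[-L,L]. \tag{14}$$
The $f_{i,n}$ are arbitrary measurable functions and may depend on $\pi$ and $\sigma$. The *advice* $b(n)$ is an arbitrary function of $\mathbf w$ and the samples before time $n$, with values in a finite set $\mathcal B_n$ fixed in advance. Its total size is $J=\sum_{n\le TN}\log|\mathcal B_n|$. The constant $L$ may be much larger than the taps.

With weights saturated at $\pm L$, the LMS, ZA-LMS, RZA-LMS and $\ell_0$-LMS are tapwise with $J=0$. So are their variants with momentum, per-tap gains or error-driven parameters. Advice covers global quantities, such as a normalizer quantized to $O(\log N)$ bits and refreshed every $\sqrt N$ samples. Recursive least squares and batch methods are outside the class.

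**Theorem 2.** *In the model of Section 2.1, let the taps be i.i.d. with law $\pi$. Every tapwise filter satisfies, for all $n\le TN$,*
$$E\bigl(D^*(n/N)-D(n)\bigr)_+\le C\sqrt{(1+J)/N},$$
*where $C$ depends only on $L$, $\sigma$ and $T$.*

The difficulty is that the taps could signal to one another through the error. The proof shows that this does not help them.

*Proof.* Call the errors and the advice the *public sequence*.

*Step 1: a decoupled model.* Fix a value of the public sequence. Let the taps evolve independently, with $w_i\sim\pi$ and, given the past,
$$x_i(j)\sim\mathcal N\bigl(e(j)d_i(j)/\bar P(j),\,1\bigr),\qquad\bar P(j)=P_0+\sum_i\bar E\,d_i^2(j).$$
Here $\bar E$ denotes expectation in this model. The definition is recursive, since $d_i(j)$ involves only earlier inputs. The number $\bar P(j)$ depends only on the public variables preceding $e(j)$. Both $P(j)$ and $\bar P(j)$ lie in $[N\sigma^2,N(\sigma^2+4L^2)]$.

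In this model, $x_i(j)+e(j)w_i(j)/\bar P(j)$ equals $e(j)w_i/\bar P(j)$ plus an independent standard normal. These observations determine the $x_i(j)$ recursively. Together they form a Gaussian channel with signal-to-noise ratio
$$\bar\tau_n=\sum_{j<n}e^2(j)/\bar P^2(j).$$
No function of them has MSE below $m(\bar\tau_n)$. Hence, for every public sequence,
$$\bar P(n)\ge NV(\bar\tau_n). \tag{15}$$

*Step 2: concentration under an auxiliary law.* Define a law $Q$ as follows. The taps are i.i.d. with law $\pi$. Given the past, $b(j)$ is uniform on $\mathcal B_j$, and
$$e(j)\sim\mathcal N(0,\bar P(j)),\qquad\mathbf x(j)\mid e(j)\sim\mathcal N\bigl(e(j)\mathbf d(j)/\bar P(j),\ \boldsymbol\Sigma(j)\bigr),$$
with $\boldsymbol\Sigma$ as in (1). Put $R_n=P(n)-\bar P(n)$. We claim that
$$E_Q\exp(cR_n^2/N)\le C. \tag{16}$$

Under $Q$ the public sequence evolves on its own. We may therefore condition on all of it without changing the law of $\mathbf w$ or the transitions of $\mathbf x$. For $0\le j\le n$, let
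$$Y_i(j)=\bar E\bigl[d_i^2(n)\mid w_i,x_i(0),\dots,x_i(j-1)\bigr]/(4L^2)\in[0,1],$$
and let $Y_i(-1)=\bar EY_i(0)$. Then
$$R_n=4L^2\sum_i\bigl(Y_i(n)-Y_i(-1)\bigr).$$
Set $\Lambda=(1+4L^2/\sigma^2)^{1/2}$ and $\Gamma=4(\Lambda+1)$. For $|\lambda|\le1/(2\Gamma)$, let $\Phi(y)=\lambda y-\Gamma\lambda^2y^2$. Then $|\Phi'|\le2|\lambda|$ on $[0,1]$.

Consider one step, conditionally on the past. Let $\Delta_i=\Phi(Y_i(j+1))-\Phi(Y_i(j))$, which is a function of $x_i(j)$. Let $v_i$ be the variance of $Y_i(j+1)$ under the decoupled transition. Under that transition the $\Delta_i$ are independent, with means $-\Gamma\lambda^2v_i$, variances at most $4\lambda^2v_i$, and ranges of length at most one. Put
$$X=\sum_i(\Delta_i-\bar E\Delta_i),\qquad v=4\lambda^2\sum_iv_i.$$
Then $\bar E\exp X\le\exp v$.

The $Q$ transition has density at most $(\det\boldsymbol\Sigma)^{-1/2}\le\Lambda$ relative to the decoupled one. Since $\exp X-1-X\ge0$,
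$$E_Q\exp X\le1+E_QX+\Lambda(\exp v-1)\le\exp(\Lambda v+|E_QX|).$$

The two marginal laws of $x_i(j)$ have the same mean. Their variances are $1-\epsilon_i$ and $1$, where $\epsilon_i=d_i^2/P\le C/N$. Their $\chi^2$ divergence is $(1-\epsilon_i^2)^{-1/2}-1\le\epsilon_i^2$. By Cauchy–Schwarz,
$$|E_QX|\le\sum_i2|\lambda|\sqrt{v_i}\,\epsilon_i\le v+C/N.$$
Since $\sum_i\bar E\Delta_i=-(\Lambda+1)v$, we obtain
$$E_Q\exp\Bigl(\sum_i\Delta_i\Bigr)\le\exp(C/N).$$

The same bound holds for the initial draw of $\mathbf w$, where the two laws agree. Iterating over at most $TN+1$ steps gives
$$E_Q\exp\bigl(\lambda R_n/(4L^2)\bigr)\le C\exp(\Gamma\lambda^2N).$$
For $0\le a\le N$, choose $\lambda=\pm a/(2\Gamma N)$. This yields
$$Q(|R_n|\ge4L^2a)\le C\exp\bigl(-a^2/(4\Gamma N)\bigr).$$
As $|R_n|\le4L^2N$, the claim (16) follows.

*Step 3: return to the true law.* Let $\mathcal K_n$ be the relative entropy of the true law with respect to $Q$, for all variables preceding $e(n)$. We apply the chain rule.

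The advice contributes at most $J$. The error $e(j)$ contributes at most $C\,ER_j^2/N^2$. By (1) and the identity $\mathbf d^T\boldsymbol\Sigma^{-1}\mathbf d=\|\mathbf d\|^2P/P_0$, the input $\mathbf x(j)$ contributes
$$\tfrac12E\Bigl[e^2\bigl(1/P-1/\bar P\bigr)^2\,\mathbf d^T\boldsymbol\Sigma^{-1}\mathbf d\Bigr]=E\frac{R_j^2\|\mathbf d\|^2}{2\bar P^2P_0}\le\frac{C\,ER_j^2}{N^2}.$$
The Donsker–Varadhan inequality and (16) give $ER_j^2\le CN(1+\mathcal K_j)$. Thus
$$\mathcal K_n\le J+\frac CN\sum_{j<n}(1+\mathcal K_j).$$
By Gronwall's inequality,
$$ER_n^2\le CN(1+J). \tag{17}$$

*Step 4: counting samples.* The function $\Psi$ is concave with derivative $V$. By (15),
$$\Psi(\bar\tau_n)\le\sum_{j<n}V(\bar\tau_j)\frac{e^2(j)}{\bar P^2(j)}\le\frac1N\sum_{j<n}g^2(j)\frac{P(j)}{\bar P(j)}=:t_n.$$
Each $g(j)$ is independent of the past, so (17) gives
$$E|t_n-n/N|\le C\sqrt{(1+J)/N}.$$
Using (15) once more,
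$$D(n)\ge m(\bar\tau_n)-|R_n|/N\ge D^*(t_n)-|R_n|/N.$$
The function $D^*$ is $(L^4/\sigma^2)$-Lipschitz, and the theorem follows. ∎

The SA-LMS is not itself tapwise, because it estimates $\pi$ from all the taps. If $\pi$ is known, one can replace $\hat p$ by $p_h$ and clip the weights to $[-L,L]$, which gives a tapwise filter with $J=0$. The proof of Theorem 1 still applies: it uses $\hat p$ only through (9) and $|\hat p'/\hat p|\le1/h$, and clipping moves an estimate closer to the conditional mean. So $D^*$ is the exact asymptotic optimum of the class.

## 3. COMPARISON WITH THE STANDARD LMS

All statements in this section concern the limiting curves, so $N\to\infty$ is taken first. We use the following result of Wu and Verdú [18]. If $\pi$ consists of finitely many atoms and an absolutely continuous part of mass $\omega$, then $\tau m(\tau)\to\omega$ as $\tau\to\infty$. The number $\omega$ is the Rényi information dimension of $\pi$.

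**Corollary 1.** *Let $\pi$ be a bounded distribution other than the point mass at zero.*

*(i) $D^*(t)<D_{\rm LMS}(t)$ for every $t>0$.*

*(ii) For $\alpha>0$, the SA-LMS settles at the step size $\alpha/N$, with excess MSE*
$$P_{ex}(\infty)=\frac{\eta}{2-\eta}P_0,\qquad\eta=\alpha\,\tau_\infty m(\tau_\infty)<\alpha,$$
*where $\tau_\infty$ is the least root of $\alpha\tau V(\tau)=2$. If $\alpha<2$ and $\pi$ has the mixed form above, then $\eta\to\alpha\omega$ as $\sigma\to0$.*

*(iii) Let $\alpha=0$ and $0<D<\operatorname{Var}W$. As $\sigma\to0$, the number of samples per tap needed to reach deviation $D$ tends to $2I(m^{-1}(D))$. For mixed $\pi$ with $\omega>0$, this is $(\omega+o(1))\log(1/D)$ as $D\to0$. For finitely supported $\pi$, it is at most twice the entropy of $\pi$, for every $D$.*

*Proof.* (i) The best linear estimator has MSE $m_0(\tau)=1/(\tau+1/EW^2)$. For $\tau>0$ that estimator is unbounded, whereas the conditional mean is bounded. Hence $m<m_0$. Replacing $m$ by $m_0$ in (3) increases both $m$ and $\Psi$, and produces the solution of (2).

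(ii) The solution of (7) increases to $\tau_\infty$. There $\alpha\tau V=2>1$, so the floor in (6) is active. Also $\alpha\tau_\infty\sigma^2=2-\eta$, which gives $m(\tau_\infty)/\sigma^2=\eta/(2-\eta)$. We have $\eta<\alpha$ because $\tau m(\tau)<1$. For $\alpha<2$ it follows that $\tau_\infty\sigma^2\ge2/\alpha-1$, so $\tau_\infty\to\infty$ as $\sigma\to0$.

(iii) The first claim follows from (3). If $m(\tau)\sim\omega/\tau$, then $2I(\tau)\sim\omega\log\tau$. Mutual information never exceeds entropy. ∎

Consider a sparse system with a fraction $\omega$ of continuously distributed nonzero taps. At vanishing noise the standard LMS needs $\log(EW^2/D)$ samples per tap, by (2). The best possible speed-up for tapwise filters therefore tends to $1/\omega$ as $D\to0$, and the SA-LMS attains it. By (ii), its limiting misadjustment is that of an LMS filter that has been told the support.

The first experiment of [1] uses three tap patterns. The table evaluates (iii) for long systems with the same tap proportions and vanishing noise. Its entries are samples per tap, computed from the formulas.

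| Tap distribution | SA-LMS, any fixed accuracy | Best LMS, 30 dB | Best LMS, 60 dB |
|---|---|---|---|
| 1/16 ones, the rest zero | at most 0.47 | 6.9 | 13.8 |
| Half ones, half zeros | at most 1.39 | 6.9 | 13.8 |
| Half $+1$, half $-1$ | at most 1.39 | 6.9 | 13.8 |

The third system has no zero taps, yet it has the same bound as the second. The gain depends on how much information the taps carry, and sparsity is one way for that amount to be small.

## 4. CONCLUSION

For long filters with bounded i.i.d. taps, independent white Gaussian regressors and Gaussian noise, the relation $t=\sigma^2\tau+2I(\tau)$ gives the best learning curve of any tapwise filter with bounded weights. No choice of entrywise attractor or parameter schedule improves on it. The SA-LMS attains it without prior knowledge. In this asymptotic setting, that settles how the attractor and its parameters should be chosen, and the choice costs nothing on non-sparse systems.

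The convergence rates in the proof of Theorem 1 are slow, and we make no claim about short filters. Colored inputs, the dependence created by a tapped delay line, and time-varying systems remain open.
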